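\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Limit Formula for Joint Spectral Radius with
$p$-radius of Compactly Supported Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the $p$-radius of a compactly supported
probability distribution of real square matrices converges, as
$p\to\infty$, to the joint spectral radius of its support. Ogura and
Martin obtained this formula assuming an invariant cone and a regularity
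condition on the distribution, and Morris removed both assumptions by
means of a Bochi-type inequality. The present proof needs neither the
two assumptions nor the inequality. It compares the maximum of a linear
function with its $L^p$-norm, and applies the comparison to each factor
of a matrix product in turn. The argument also gives an error bound,
which we illustrate by examples.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The joint spectral radius of Rota and Strang~\cite{Rota1960} is the
largest exponential rate at which products of matrices from a given set
can grow. Among its many uses, it decides whether a switched linear
system is stable under arbitrary switching (see~\cite{Jungers2009}). When
the factors are instead drawn independently at random, the corresponding
quantity is the $p$-radius, the growth rate of the $L^p$-norm of the
product~\cite{Protasov1997,Ogura2013}. For finitely many matrices the
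$p$-radius tends to the joint spectral radius as $p\to\infty$, and
Blondel and Nesterov~\cite{Blondel2005} based an approximation method on
a form of this fact that involves Kronecker powers.

For infinitely many matrices the question is more delicate, since each
individual product may have probability zero. Ogura and
Martin~\cite[Theorem~4.1]{Ogura2014} proved the limit formula for a
compactly supported distribution whose support leaves a proper cone
invariant and whose singular part consists of finitely many point masses.
Their proof combines norms adapted to the cone, an approximation of the
support by subsets with a uniformity property, and the continuity of
joint spectral radius in the Hausdorff metric.

Morris~\cite[Theorem~2.8]{Morris2016} then proved the formula for every
compactly supported distribution; he also points to an earlier version
for invertible matrices, under a strong irreducibility condition, due to
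Guivarc'h and Le~Page. His proof is the simplest previous one that we
know of. It is a brief deduction from an a priori lower bound for the
$p$-radius~\cite[Theorem~1.2]{Morris2016}, modeled on an inequality of
Bochi~\cite{Bochi2003}. The work lies in that bound, which is obtained by
constructing nearly extremal norms, replacing them with ellipsoidal norms
through John's theorem, and estimating products under a change of basis.

In this paper we prove the formula, for every compactly supported
distribution, directly from the definitions. There are two steps. First,
the $L^p$-norm of a \emph{linear} function of one random matrix is at
least $c_p$ times its maximum modulus on the support, where $c_p$ does
not depend on the function and tends to~$1$. Second, a matrix product is
linear in each factor, so that its factors can be made random one at a
time at the cost of a factor $c_p$ each. No special norm is constructed
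and no theorem on joint spectral radius or $p$-radius is used. As a
by-product, the relative error in the limit formula is at most $1-c_p$.

The tools are classical. The first step is the compactness argument of
Dini's theorem. Comparisons of this kind between $L^p$-norms and maxima
are known as Nikol'skii inequalities~\cite{Nikolskii1951} (see
also~\cite{Barvinok2002}), and applying them one variable at a time is a
standard device. Linearity in each factor is also the reason why joint
spectral radius is unchanged by taking convex hulls
(see~\cite[Chapter~1]{Jungers2009}). Our contribution is the observation
that these tools suffice for the limit formula.

We fix notation in Section~\ref{sec:math} and recall the two growth rates
in Section~\ref{sec:JSCs}. Section~\ref{sec:limit} states the limit
formula and its consequences, and ends with the proof. A reader
interested only in that proof needs just \eqref{eq:Lp}, the definitions
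\eqref{eq:jsr}, \eqref{eq:prad} and \eqref{eq:cp}, and
Section~\ref{sec:proof}.

\section{Mathematical Preliminaries}\label{sec:math}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the
induced norm of a matrix, and $\rho(\cdot)$ for spectral radius. The
exponent $p\geq 1$ is a real number, except that it is an integer
wherever Kronecker powers appear.

Throughout, $\mu$ is a Borel probability distribution on
$\mathbb{R}^{n\times n}$ whose support $\mathcal M=\supp\mu$ is bounded.
Thus $\mathcal M$ is compact, $\mu(\mathcal M)=1$, and every nonempty
relatively open subset of $\mathcal M$ has positive measure. The symbols
$A,A_1,A_2,\dotsc$ stand for independent $\mathcal M$-valued random
matrices with distribution~$\mu$, and $E$ for expectation.

For a continuous function $f\colon\mathcal M\to\mathbb{R}$ let
\begin{equation*}
\norm{f}_p := E[\abs{f(A)}^p]^{1/p},
\qquad
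\norm{f}_\infty := \max_{M\in\mathcal M}\abs{f(M)}.
\end{equation*}
We recall the elementary fact that
\begin{equation}\label{eq:Lp}
\norm{f}_p \uparrow \norm{f}_\infty \quad\text{as } p\to\infty.
\end{equation}
Indeed, $\norm{f}_p$ is at most $\norm{f}_\infty$ and is non-decreasing
in $p$ by Jensen's inequality. If $0\leq t<\norm{f}_\infty$, then
$\{\abs{f}>t\}$ is nonempty and relatively open, and so
$\norm{f}_p\geq t\,\mu(\{\abs{f}>t\})^{1/p}\to t$.

\subsection{Proper Cones and Kronecker Products}

The following notions serve only to restate the limit formula in terms of
Kronecker powers.

A closed convex cone $K\subset\mathbb{R}^n$ is \emph{proper} if it has an
interior point and contains no line. In this case the dual cone
$K^*=\{u : u^\top v\geq 0 \text{ for all } v\in K\}$ is proper as well
(see~\cite[Chapter~1]{Berman1979}), so each of $K$ and $K^*$ contains a
basis of $\mathbb{R}^n$. The set $\mathcal M$ \emph{leaves $K$ invariant}
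if $MK\subset K$ for all $M\in\mathcal M$.

The Kronecker product of $p$ copies of a matrix or vector $X$ is written
$X^{\otimes p}$. It satisfies
$(XY)^{\otimes p}=X^{\otimes p}Y^{\otimes p}$ and
$\norm{X^{\otimes p}}=\norm{X}^p$ (see~\cite[Lemma~3]{Blondel2005}).

\section{Joint Spectral Characteristics}\label{sec:JSCs}

The \emph{joint spectral radius} of $\mathcal M$ and the
\emph{$p$-radius} of $\mu$ are, respectively,
\begin{align}
\hat\rho(\mathcal M)
&:= \limsup_{k\to\infty}\ \sup_{M_1,\dotsc,M_k\in\mathcal M}
\norm{M_k\dotsm M_1}^{1/k}, \label{eq:jsr}\\
\rho_{p,\mu}
&:= \lim_{k\to\infty} E[\norm{A_k\dotsm A_1}^p]^{1/(pk)}. \label{eq:prad}
\end{align}
The expectations in \eqref{eq:prad} form a submultiplicative sequence, so
the limit exists by Fekete's lemma.

The next proposition is known~\cite{Protasov1997,Ogura2013} and plays no
part in the proof of the main theorem. We prove it so that the Kronecker
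form of the theorem is self-contained too. The idea of testing a matrix
against vectors in $K$ and $K^*$ is taken
from~\cite[Lemma~2]{Blondel2005}.

\begin{proposition}\label{prop:kron}
For every positive integer $p$ we have
$\rho(E[A^{\otimes p}])^{1/p}\leq\rho_{p,\mu}$. Equality holds if $p$ is
even or if $\mathcal M$ leaves a proper cone invariant.
\end{proposition}

\begin{proof}
Let $T=E[A^{\otimes p}]$ and $P_k=A_k\dotsm A_1$. Independence gives
$T^k=E[P_k^{\otimes p}]$, so $\norm{T^k}\leq E[\norm{P_k}^p]$. The
inequality follows from Gelfand's formula
$\rho(T)=\lim_{k\to\infty}\norm{T^k}^{1/k}$.

For the equality take two bases $\{u_i\}$ and $\{v_j\}$ of $\mathbb{R}^n$
consisting of unit vectors. If $p$ is even they can be arbitrary;
otherwise take $u_i\in K^*$ and $v_j\in K$, where $K$ is the invariant
cone. In both cases $(u_i^\top P_kv_j)^p\geq 0$. By the equivalence of
norms there is a constant $C$ such that
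$\norm{X}^p\leq C\sum_{i,j}\abs{u_i^\top Xv_j}^p$ for all
$X\in\mathbb{R}^{n\times n}$. Hence
\begin{equation*}
E[\norm{P_k}^p]
\leq C\sum_{i,j}E[(u_i^\top P_kv_j)^p]
= C\sum_{i,j}(u_i^{\otimes p})^\top T^k v_j^{\otimes p}
\leq Cn^2\norm{T^k},
\end{equation*}
and Gelfand's formula gives $\rho_{p,\mu}\leq\rho(T)^{1/p}$.
\end{proof}

\section{Limit Formula for Joint Spectral Radius}\label{sec:limit}

Let $\mathcal L$ be the space of the restrictions to $\mathcal M$ of
linear functions $\mathbb{R}^{n\times n}\to\mathbb{R}$. Let $c_p$ be the
largest number in $[0,1]$ such that
\begin{equation}\label{eq:cp}
\norm{f}_p \geq c_p\norm{f}_\infty
\quad\text{for all } f\in\mathcal L.
\end{equation}
Notice that no matrix product enters this definition. Our main theorem
reads as follows.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability distribution on $\mathbb{R}^{n\times n}$
with bounded support $\mathcal M$. Then
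\begin{equation}\label{eq:bounds}
c_p\,\hat\rho(\mathcal M)\leq\rho_{p,\mu}\leq\hat\rho(\mathcal M)
\end{equation}
for every $p\geq 1$, and $c_p\to 1$ as $p\to\infty$. In particular,
\begin{equation*}
\hat\rho(\mathcal M)=\lim_{p\to\infty}\rho_{p,\mu}.
\end{equation*}
\end{theorem}

This contains the main theorem of Ogura and
Martin~\cite[Theorem~4.1]{Ogura2014}. Their formulas with Kronecker
powers~\cite[Theorem~4.2 and Corollary~4.4]{Ogura2014}, which extend
those of~\cite{Blondel2005,Xu2011}, follow with no condition on the
singular part of~$\mu$.

\begin{corollary}\label{cor:kron}
For every probability distribution $\mu$ on $\mathbb{R}^{n\times n}$ with
bounded support $\mathcal M$,
\begin{equation*}
\hat\rho(\mathcal M)
=\lim_{p\to\infty}\rho(E[A^{\otimes(2p)}])^{1/(2p)}
=\limsup_{p\to\infty}\rho(E[A^{\otimes p}])^{1/p}.
\end{equation*}
If $\mathcal M$ leaves a proper cone invariant, then the upper limit is a
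limit.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:kron}, $\rho(E[A^{\otimes p}])^{1/p}$ never
exceeds $\rho_{p,\mu}$. It equals $\rho_{p,\mu}$ for even $p$, and for
all $p$ when there is an invariant proper cone. Now apply
Theorem~\ref{thm:main}.
\end{proof}

Before proving the theorem, let us make \eqref{eq:bounds} explicit in
three cases.

\begin{example}
If $\mu$ is uniform on $N$ matrices, then
$\norm{f}_p^p\geq\norm{f}_\infty^p/N$ and so $c_p\geq N^{-1/p}$. When the
matrices leave a proper cone invariant, \eqref{eq:bounds} and
Proposition~\ref{prop:kron} give the two-sided estimate of Blondel and
Nesterov~\cite[Theorem~3]{Blondel2005}.
\end{example}

\begin{example}
Let $n=1$ and let $\mu$ be uniform on $[0,\gamma]$ with $\gamma>0$, as
in~\cite[Example~4.3]{Ogura2014}. Then $c_p=(p+1)^{-1/p}$,
$\hat\rho(\mathcal M)=\gamma$, and $\rho_{p,\mu}=\gamma(p+1)^{-1/p}$.
Thus the lower bound in \eqref{eq:bounds} is attained for every~$p$.
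\end{example}

\begin{example}
Let $\mu$ be uniform on a compact convex set $\mathcal M$ of dimension
$d\geq 1$, and let $p\geq 2$. Take $f\in\mathcal L$ with
$\norm{f}_\infty=1$. After a change of sign, $f(M)=1$ for some
$M\in\mathcal M$. The subset $(1-1/p)M+(1/p)\mathcal M$ of $\mathcal M$
has measure $p^{-d}$, and $f\geq 1-2/p$ on it. Therefore
\begin{equation*}
c_p\geq(1-2/p)\,p^{-d/p}\geq 1-\frac{2+d\log p}{p}.
\end{equation*}
\end{example}

\subsection{Proof}\label{sec:proof}

We first deal with a single random matrix.

\begin{lemma}\label{lem:cp}
We have $c_p\to 1$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Let $0<\theta<1$. Since $\mathcal L$ is finite dimensional, its unit
sphere $S=\{f\in\mathcal L:\norm{f}_\infty=1\}$ is compact. The sets
$U_p=\{f\in S:\norm{f}_p>\theta\}$ are open in $S$, because
$\bigl|\norm{f}_p-\norm{g}_p\bigr|\leq\norm{f-g}_\infty$. By
\eqref{eq:Lp} they increase with $p$ and cover $S$. Hence, for all large
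$p$, we have $U_p=S$ and therefore $c_p\geq\theta$.
\end{proof}

Now we pass to products, making one factor random at a time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in \eqref{eq:bounds} holds because every $A_i$ lies in
$\mathcal M$. For the lower bound fix $M_1,\dotsc,M_k\in\mathcal M$,
choose unit vectors $u,v$ with
$u^\top M_k\dotsm M_1v=\norm{M_k\dotsm M_1}$, and let
\begin{equation*}
e_j := E\bigl[\abs{u^\top M_k\dotsm M_{j+1}\,A_j\dotsm A_1v}^p\bigr],
\qquad 0\leq j\leq k,
\end{equation*}
where an empty product is the identity. For $1\leq j\leq k$ and any fixed
values of $A_1,\dotsc,A_{j-1}$, the function
\begin{equation*}
f(X)=u^\top M_k\dotsm M_{j+1}\,X\,A_{j-1}\dotsm A_1v
\end{equation*}
is linear, so \eqref{eq:cp} gives
$\int\abs{f}^p\,d\mu\geq c_p^p\,\abs{f(M_j)}^p$. Averaging over
$A_1,\dotsc,A_{j-1}$, which are independent of $A_j$, we obtain
$e_j\geq c_p^p\,e_{j-1}$. Consequently
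\begin{equation*}
E[\norm{A_k\dotsm A_1}^p]
\geq e_k
\geq c_p^{pk}e_0
= c_p^{pk}\norm{M_k\dotsm M_1}^p.
\end{equation*}
Take the supremum over $M_1,\dotsc,M_k$, raise to the power $1/(pk)$, and
let $k\to\infty$. This gives
$\rho_{p,\mu}\geq c_p\,\hat\rho(\mathcal M)$, and Lemma~\ref{lem:cp}
finishes the proof.
\end{proof}

\section{Conclusion and Discussion}

For distributions with bounded support, we derived the limit formula for
joint spectral radius from the compactness of a finite dimensional sphere
and the linearity of a product in each factor. The formula amounts to
interchanging the limits $k\to\infty$ and $p\to\infty$, and the
interchange is justified because the loss $c_p$ per factor does not
depend on~$k$.

The argument also explains why no cone is needed. The proof
in~\cite{Ogura2014} looks for matrices that dominate $(1-\epsilon)M_j$ in
the order of the cone, so that they can replace $M_j$ whatever the other
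factors are. Here the other factors are fixed first. A replacement for
$M_j$ then has to be good for only one linear function, and the
inequality \eqref{eq:cp} holds for all such functions with the same
constant.

\end{document}
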